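\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}_{01}}

\title{Truth Tables Side by Side:\\
A Short Proof of Van Horn's Uniqueness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Horn considered plausibility functions on propositional formulas over a
countably infinite set of symbols. He proved that any such function meeting four
requirements is, up to order isomorphism, the fraction of the premise's models
that satisfy the query. We give a shorter, self-contained proof from the same
requirements. The original proof reduces each query and premise to a canonical
form and then analyzes the values of these forms. We compare two plausibilities
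directly, by sorting two truth tables and writing them side by side. This one
construction gives both the equalities and the strict inequalities that the
theorem asserts.
\end{abstract}

\section{Introduction}

Jaynes \cite{jaynes}, building on Cox \cite{cox}, held that classical
propositional logic can be extended to degrees of plausibility in only one way,
namely by probability theory. Van Horn \cite{vanhorn} proved a precise version
of this claim that assumes neither numerical plausibilities nor any rule for
combining them. Our aim is to simplify its proof.

A \emph{plausibility function} assigns a value $A\mid X$ to each formula $A$,
the query, and each satisfiable formula $X$, the premise. Formulas are built
from a countably infinite set $\mathcal{S}$ of symbols, and $\PP$ denotes the
set of values taken. Van Horn's Requirements are these:
\begin{itemize}
\item[R1.] $A\mid X=B\mid Y$ whenever $X$ is logically equivalent to $Y$ and
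$X\models A\leftrightarrow B$.
\item[R2.] $A\mid X=A\mid(s\leftrightarrow E)\wedge X$ whenever the symbol $s$
occurs in none of $A$, $X$, $E$.
\item[R3.] $A\mid X=A\mid Y\wedge X$ whenever $Y$ is satisfiable and shares no
symbol with $A$ or $X$.
\item[R4.] $\PP$ carries a partial order $\leq_{\PP}$ in which
$A\mid X<_{\PP}B\mid X$ whenever $X\models A\rightarrow B$ and
$X\not\models B\rightarrow A$.
\end{itemize}
His main result \cite[Theorem 14]{vanhorn}, which is Theorem~\ref{thm:main}
below, says that under R1--R4
\begin{enumerate}
\item there is an order isomorphism $P$ from $\PP$ onto
$\QQ=\mathbb{Q}\cap[0,1]$, and
\item $P(A\mid X)$ is the fraction of the truth assignments satisfying $X$ that
also satisfy $A$.
\end{enumerate}

The obstacle is that R4 compares two queries only if they have the same premise
and one implies the other. We show that any two plausibilities can be put in
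that position. Picture a premise as a table, with a column for each symbol and a
row for each satisfying assignment. R1 and R2 let us append arbitrary new
columns. So two tables of equal height, on different symbols, can be written side
by side, and the result serves as the premise for both queries. If each table
lists first the rows where its query holds, then one query now implies the
other. R3 is needed only to make the heights equal.

We proceed as follows:
\begin{itemize}
\item Section~\ref{sec:prior} describes the earlier proof and the ideas we
borrow, and Section~\ref{sec:prelim} fixes notation.
\item Sections~\ref{sec:columns}--\ref{sec:main} contain the whole proof. They
rely on no cited result.
\item Section~\ref{sec:discussion} records what the same argument gives when
only finitely many symbols are available.
\end{itemize}

\section{Relation to Prior Work}\label{sec:prior}

\subsection{Van Horn: reduction to urns}

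The only earlier proof we know is the one in \cite{vanhorn}. It draws on the
``$N$-urns'' of Clayton and Waddington \cite{clayton}, who work from a different
and longer list of assumptions. It has four stages:
\begin{enumerate}
\item Every query and premise is reduced to an urn, in which exactly one of $n$
symbols is true and the query is the disjunction of $m$ of them (Lemma 6). This
is the longest stage. It constructs two explicit families of definitions and
checks that the resulting premises are equivalent.
\item The value of an urn is shown to be a function $\Upsilon_2(m,n)$ of the
counts alone (Corollary 8).
\item $\Upsilon_2$ is shown to be scale invariant, and so to define a function
$\Upsilon_1(m/n)$ (Lemma 10 and Corollary 12).
\item $\Upsilon_1$ is shown to be strictly increasing (Lemma 13).
\end{enumerate}

We keep two of Van Horn's ideas: that one premise can be read as defining either
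of two vocabularies from the other, and that R3 can be used to multiply the
number of models. The equality case of our Lemma~\ref{lem:compare} is an
instance of his invariance under change of variables (Corollary 9), which he
derives from the reduction to urns. The savings come from two changes:
\begin{itemize}
\item We specify the joint premise by its rows, symmetrically in the two
vocabularies. One short argument then serves for both directions, and there are
no two systems of definitions to reconcile.
\item We join the two given problems to each other, and do not ask that the
matching of rows carry one query exactly onto the other. Equality and strict
inequality are then read off the same table. No canonical form is needed, nor
any intermediate function whose invariance and monotonicity must be proved.
\end{itemize}
Urns appear below only as examples showing that every ratio occurs.

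\subsection{Definitional equivalence and coupling}

Our joint premise is a \emph{common definitional extension} of two theories, a
standard notion in logic \cite{barrett}. Its description by bijections between
models is known even for first-order theories (see \cite{andreka}), as is the
use of a renamed copy when vocabularies overlap \cite{lefever}. Matching two
sorted lists is the familiar monotone coupling of probability theory
\cite{lindvall}. None of these devices is new. Our contribution is to combine
them into a direct proof of the uniqueness theorem.

\section{Logical Preliminaries}\label{sec:prelim}

The letters $S$ and $T$ denote finite nonempty subsets of $\mathcal{S}$. A
formula is \emph{on} $S$ if all its symbols lie in $S$. A \emph{model} on $S$ of
such a formula $X$ is a truth assignment $S\to\{0,1\}$ that satisfies it, and
$\#_S(X)$ is the number of these. A \emph{pair on} $S$ is a pair $(A,X)$ of
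formulas on $S$ with $X$ satisfiable. Its \emph{ratio} is
\[
r(A,X)=\frac{\#_S(A\wedge X)}{\#_S(X)}\in\QQ .
\]
The choice of $S$ does not matter, since an extra symbol doubles both counts.

For assignments $\rho$ and $\tau$ on disjoint sets $S$ and $T$, let
$\rho\cup\tau$ be the assignment on $S\cup T$ extending both. We use two
elementary facts.
\begin{itemize}
\item[F1.] Every set of assignments on $S$ is the set of models of a formula on
$S$. (Describe each assignment by a conjunction of literals and take the
disjunction. For the empty set take $s\wedge\neg s$ with $s\in S$.)
\item[F2.] If $C$ and $D$ are formulas on disjoint sets $S$ and $T$, then
$\#_{S\cup T}(C\wedge D)=\#_S(C)\,\#_T(D)$. (The models of $C\wedge D$ are the
unions of a model of $C$ and a model of $D$.)
\end{itemize}

As in \cite{vanhorn}, $\langle s_1,\ldots,s_n\rangle$ is a formula saying that
exactly one of the distinct symbols $s_1,\ldots,s_n$ is true, and an empty
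disjunction stands for an unsatisfiable formula.

\section{Invariance under Addition of Columns}\label{sec:columns}

The rows of a premise's table are distinct. Any new column is therefore a
function of the old ones, and appending it amounts to making a definition.

\begin{lem}\label{lem:columns}
Assume R1 and R2. Let $(A,X)$ be a pair on $S$, and let $\rho_1,\ldots,\rho_n$
list the models of $X$ on $S$ without repetition. Let $\tau_1,\ldots,\tau_n$ be
any assignments on a set $T$ disjoint from $S$. If $Z$ is a formula on $S\cup T$
whose models are exactly $\rho_1\cup\tau_1,\ldots,\rho_n\cup\tau_n$, then
$A\mid X=A\mid Z$.
\end{lem}

\begin{proof}
For each $t\in T$, use F1 to choose a formula $E_t$ on $S$ whose models are the
$\rho_i$ with $\tau_i(t)=1$. Conjoin the definitions $t\leftrightarrow E_t$ to
$X$ one at a time. Each $t$ is new when it is added, so by R2 the plausibility
of $A$ does not change. Since the $\rho_i$ are distinct, $E_t$ has the value
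$\tau_i(t)$ at $\rho_i$, so the models of the resulting premise are exactly the
$\rho_i\cup\tau_i$. That premise is thus equivalent to $Z$, and R1 applies.
\end{proof}

\section{Comparison under a Common Premise}\label{sec:compare}

As an example, let us compare $p\mid p\rightarrow q$ with $u\mid u\vee v$. Each
premise has three models, which we write side by side:
\[
\begin{array}{cc|cc}
p&q&u&v\\ \hline
\mathbf{1}&1&\mathbf{1}&1\\
0&1&\mathbf{1}&0\\
0&0&0&1
\end{array}
\]
The whole table arises from either half by adding columns, so it can replace
either premise. In it $p$ implies $u$, but not conversely. By R4 the first
plausibility is the smaller. The general argument is the same.

\begin{lem}\label{lem:compare}
Assume R1, R2, and R4. Let $(A,X)$ and $(B,Y)$ be pairs on disjoint sets $S$ and
$T$, with $\#_S(X)=\#_T(Y)$. Put $a=\#_S(A\wedge X)$ and $b=\#_T(B\wedge Y)$. If
$a=b$ then $A\mid X=B\mid Y$, and if $a<b$ then $A\mid X<_{\PP}B\mid Y$.
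\end{lem}

\begin{proof}
List the models of $X$ as $\rho_1,\ldots,\rho_n$, with those satisfying $A$
first, and the models of $Y$ as $\tau_1,\ldots,\tau_n$, with those satisfying
$B$ first. By F1 there is a formula $Z$ on $S\cup T$ whose models are the
$\rho_i\cup\tau_i$. Lemma~\ref{lem:columns}, applied from each side, gives
\[
A\mid X=A\mid Z\qquad\text{and}\qquad B\mid Y=B\mid Z .
\]
In the $i$th model of $Z$, the query $A$ holds iff $i\leq a$, and $B$ holds iff
$i\leq b$. Now apply R1 if $a=b$, and R4 if $a<b$.
\end{proof}

\section{Probability from Comparison}\label{sec:main}

To compare two arbitrary pairs we cross-multiply, as we would for two fractions.

\begin{thm}[Van Horn]\label{thm:main}
Assume R1--R4. There is an order isomorphism
$P\colon(\PP,\leq_{\PP})\to(\QQ,\leq)$ such that
\[
P(A\mid X)=\frac{\#_S(A\wedge X)}{\#_S(X)}
\]
for every finite $S$ and every pair $(A,X)$ on $S$. Its inverse is given by
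\[
\Upsilon_1(m/n)=\bigl(s_1\vee\cdots\vee s_m\mid\langle s_1,\ldots,s_n\rangle\bigr)
\]
for any $n>0$, $0\leq m\leq n$, and distinct symbols $s_1,\ldots,s_n$.
\end{thm}

\begin{proof}
Take any two pairs $(A,X)$ and $(B,Y)$, and a set $S$ containing the symbols of
both. Choose copies $S_1,S_2,S_3$ of $S$, disjoint from $S$ and from one
another. For a formula $C$ on $S$, let $C_j$ be its copy on $S_j$. Copying
preserves numbers of models, so $A\mid X=A_1\mid X_1$ by
Lemma~\ref{lem:compare}. R3 then gives
\[
A\mid X=A_1\mid Y_2\wedge X_1
\qquad\text{and}\qquad
B\mid Y=B\mid X_3\wedge Y .
\]
The two pairs on the right-hand sides are on the disjoint sets $S_1\cup S_2$ and
$S\cup S_3$. By F2 each of their premises has $N=\#_S(X)\,\#_S(Y)$ models, and
their queries hold in $N\,r(A,X)$ and $N\,r(B,Y)$ of these, respectively. So
Lemma~\ref{lem:compare} yields
\begin{equation}\label{eq:compare}
\begin{aligned}
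r(A,X)=r(B,Y)&\ \Longrightarrow\ A\mid X=B\mid Y,\\
r(A,X)<r(B,Y)&\ \Longrightarrow\ A\mid X<_{\PP}B\mid Y .
\end{aligned}
\end{equation}
Both implications reverse, because two ratios stand in one of the relations
$<$, $=$, $>$, while two elements of a partial order stand in at most one. Hence
$P(A\mid X)=r(A,X)$ is a well-defined injection $\PP\to\QQ$ that preserves and
reflects order.

Finally, the pair $(s_1\vee\cdots\vee s_m,\ \langle s_1,\ldots,s_n\rangle)$ has
ratio $m/n$. So $P$ is onto, and its inverse is as stated.
\end{proof}

As in \cite{vanhorn}, the laws of probability are now identities between counts.
From $\#_S(A\wedge X)+\#_S(\neg A\wedge X)=\#_S(X)$ we get
$P(\neg A\mid X)=1-P(A\mid X)$. When $B\wedge X$ is satisfiable, cancelling
$\#_S(B\wedge X)$ gives
$P(B\mid X)\,P(A\mid B\wedge X)=P(A\wedge B\mid X)$.

\section{Discussion}\label{sec:discussion}

Reduction to an urn uses one new symbol for each model of the premise, and so up
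to $2^k$ new symbols for a pair on $k$ symbols. Our comparison of two pairs on
the same $k$ symbols uses $3k$ new ones, although the defining formulas $E_t$
may still be long. The comparison therefore survives in a small finite language.

\begin{cor}
Let $V$ be a finite set of symbols. Suppose a plausibility function is defined
just for pairs on $V$, and satisfies those instances of R1--R4 that involve only
formulas on $V$. If $S\subseteq V$ and $4|S|\leq|V|$, then the implications
\eqref{eq:compare} and their converses hold for all pairs $(A,X)$ and $(B,Y)$
on $S$.
\end{cor}

\begin{proof}
Choose $S_1,S_2,S_3$ inside $V$. Every formula used in deriving
\eqref{eq:compare}, including those in the two lemmas, is on
$S\cup S_1\cup S_2\cup S_3$. The converses follow as before.
\end{proof}

\section{Conclusion}

Under R1--R3, any two plausibilities can be rewritten as the plausibilities of
nested queries under one premise, with their ratios unchanged. R1 and R4 then
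order them as their ratios are ordered. Since every rational number in $[0,1]$
is a ratio, this is Van Horn's theorem.

\end{document}
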